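\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\eproof}{\hfill\rule{0.5em}{0.8em}}

\title{One Induction Suffices: A Short Convergence Proof for\\
Decoupled Asynchronous Proximal Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In decoupled asynchronous proximal stochastic gradient descent (DAP-SGD), workers take proximal steps from outdated parameters and the master adds up the resulting displacements. For strongly convex problems, Li, Xu, Zhong and Ling proved that the mean squared error after $T$ iterations is $O(\log T/T)$ with a diminishing step-size, and $O(1/\sqrt{T})$ for the averaged iterate with a constant step-size. This paper derives both theorems from one short induction that never evaluates the objective function. The key observation is that the contraction inequality of a serial step bounds a convex quadratic function, so a single tangent inequality carries it from the worker's parameter to the master's. The proof needs no additional assumption, admits a wider range of step-sizes, and improves the first rate to $O(1/T)$.
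\end{abstract}

\section{Introduction}

Regularized empirical risk minimization asks for the solution $\x^*$ of
\begin{equation}\label{eqn:obj}
\min_{\x\in\mathbb{R}^m} f(\x)+h(\x),
\qquad\text{where}\quad f(\x)=\frac1n\sum_{i=1}^n f_i(\x).
\end{equation}
Here $f_i$ is the loss on the $i^{th}$ sample and $h$ is a convex regularizer that need not be smooth. When the proximal operator of $h$ is expensive, a parallel solver benefits from evaluating it on the workers. The DAP-SGD algorithm of Li, Xu, Zhong and Ling~\cite{li} does this asynchronously.

The convergence proof in~\cite{li} is much longer than that of the serial method, taking more than forty displayed formulas. It follows the objective value through every iterate of the delay window and estimates five auxiliary terms. This gives a recursion in $2\tau+1$ past errors, where $\tau$ is the maximum delay, and that recursion is then summed twice. We know of no later proof of the same theorems. Huo, Gu and Huang~\cite{huo} use the same decomposition for a variance-reduced variant. Pedregosa, Leblond and Lacoste-Julien~\cite{pedregosa} analyze a related variance-reduced method with a Lyapunov function that involves all past errors.

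More is known when the update direction is a Lipschitz function of the parameter. Mania et al.~\cite{mania} treat asynchronous methods as serial methods with perturbed inputs, and Nguyen et al.~\cite{nguyen} obtain an $O(1/T)$ rate for smooth objectives without assuming bounded gradients. The closest arguments to ours are those of Adibi et al.~\cite{adibi} and Mitra~\cite{mitra} for stochastic approximation with a constant step-size. They first show by induction that the iterates are bounded in mean square, and then derive a rate. Their theorems do not cover DAP-SGD with a non-smooth $h$, because near a kink of $h$ the update direction has a Lipschitz constant of order $1/\eta$, where $\eta$ is the step-size (see also~\cite{pedregosa}).

From~\cite{adibi,mitra} we borrow the use of an induction hypothesis to control the perturbation. Comparing a delayed recursion with a prescribed decreasing sequence is also a known device~\cite[Lemma~3.3]{fj}. We bound the length of an update through the optimality condition of the proximal step, as in~\cite{li}, and our estimate for a serial step is the standard one (see, for example,~\cite{rosasco}). Everything is proved below from the textbook facts in Section~\ref{sec:psgd}.

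This paper makes two contributions:
\begin{itemize}
\item It gives a one-page proof of both theorems of~\cite{li}. The new step is a tangent inequality for a convex quadratic, which accounts for the whole effect of the delay. It replaces all estimates of objective values, and leaves no delayed recursion to solve.
\item The same proof gives stronger statements. The factor $\log T$ disappears, the constant step-size rate also holds for the last iterate, and the admissible step-size grows from order $\mu/(\tau^2L^2)$ to order $\mu/(\tau L^2)$. Here $\mu$ and $L$ are the strong convexity and smoothness constants of $f$.
\end{itemize}

\section{Proximal Stochastic Gradient Descent (P-SGD)}\label{sec:psgd}

A step of the serial method draws a sample $i$ and moves from $\x$ to $\Prox_{\eta,h}(\x-\eta\nabla f_i(\x))$, where $\Prox_{\eta,h}(\z)$ is the minimizer of $h(\y)+\|\y-\z\|_2^2/(2\eta)$ over $\y$. We recall the basic properties of its two parts.

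\textbf{The proximal step.} For convex $h:\mathbb{R}^m\to\mathbb{R}$ and $\eta>0$, we have~\cite{parikh}
\begin{gather}
\y=\Prox_{\eta,h}(\z)\iff \z-\y\in\eta\,\partial h(\y),\label{eqn:opt}\\
\|\Prox_{\eta,h}(\z)-\Prox_{\eta,h}(\z')\|_2\le\|\z-\z'\|_2.\label{eqn:nonexp}
\end{gather}

\textbf{The gradient step.} If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<\eta\le1/L$, then
\begin{equation}\label{eqn:grad}
\|\x-\y-\eta(\nabla f(\x)-\nabla f(\y))\|_2\le(1-\mu\eta)\|\x-\y\|_2.
\end{equation}
Indeed, $\psi=\frac12\|\cdot\|_2^2-\eta f$ satisfies $0\le\psi(\x)-\psi(\y)-\nabla\psi(\y)^{\mathrm T}(\x-\y)\le\frac{1-\mu\eta}{2}\|\x-\y\|_2^2$ for all $\x,\y$. These two bounds imply that $\nabla\psi$ is $(1-\mu\eta)$-Lipschitz~\cite[Theorem~2.1.5]{nesterov}.

\section{Decoupled Asynchronous Proximal Stochastic Gradient Descent (DAP-SGD)}

The algorithm starts from a fixed $\x_0$. At time $t$ the master receives the displacement of a serial step taken from an earlier parameter $\x_{d(t)}$, and adds it to the current parameter:
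\begin{equation}\label{eqn:dap}
\begin{split}
\Delta_t&=\Prox_{\eta_{d(t)},h}\big(\x_{d(t)}-\eta_{d(t)}\nabla f_{i_t}(\x_{d(t)})\big)-\x_{d(t)},\\
\x_{t+1}&=\x_t+\Delta_t.
\end{split}
\end{equation}
We work in the model used by the proofs in~\cite{li}. The indices $d(t)$ form an arbitrary non-random sequence with $\max(0,t-\tau)\le d(t)\le t$, for an integer $\tau\ge0$. The sample $i_t$, written $i_{d(t)}$ in~\cite{li}, is uniform on $\{1,\dots,n\}$ and independent of $\x_{d(t)}$. Random delays that are independent of the samples are covered by conditioning on the delays.

The idea of the analysis is as follows. Write $\e_t=\x_t-\x^*$ and $\rho=1-\mu\eta_{d(t)}$. For a random vector $\w$, let
\[
\phi(\w)=\E\|\w+\Delta_t\|_2^2-\rho^2\,\E\|\w\|_2^2.
\]
The worker's step contracts the error up to noise, which says that $\phi(\e_{d(t)})$ is at most of order $\eta_t^2$. The master's step does the same if $\phi(\e_t)$ obeys such a bound. Now $\phi$ is convex because $\rho^2\le1$, its gradient at $\e_t$ has size $O(\eta_t)$, and the two points are $O(\tau\eta_t)$ apart. Hence the delay costs only $O(\tau\eta_t^2)$.

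\section{Convergence Analysis}

We state the results here and prove them in the appendix. The five assumptions are those of~\cite{li}. Three concern the loss.

\begin{assumption}\label{asp:first}
\textbf{Smoothness}: $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
\textbf{Strong convexity}: $f-\frac{\mu}{2}\|\cdot\|_2^2$ is convex, where $\mu>0$. In particular, $\mu\le L$.
\end{assumption}

\begin{assumption}
\textbf{Bounded variance}: $\frac1n\sum_{i=1}^n\|\nabla f_i(\x)-\nabla f(\x)\|_2^2\le C_f$ for every $\x$.
\end{assumption}

The other two concern the regularizer.

\begin{assumption}
\textbf{Convexity}: $h:\mathbb{R}^m\to\mathbb{R}$ is convex.
\end{assumption}

\begin{assumption}\label{asp:last}
\textbf{Bounded subgradients}: every subgradient $\mathbf{g}$ of $h$ satisfies $\|\mathbf{g}\|_2^2\le C_h$.
\end{assumption}

The solution of \eqref{eqn:obj} satisfies $-\nabla f(\x^*)\in\partial h(\x^*)$. By Assumption~\ref{asp:last} and \eqref{eqn:opt}, it follows that
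\begin{equation}\label{eqn:star}
\|\nabla f(\x^*)\|_2^2\le C_h
\qquad\text{and}\qquad
\x^*=\Prox_{\eta,h}(\x^*-\eta\nabla f(\x^*))\quad\text{for all }\eta>0.
\end{equation}

Both theorems use the constants
\[
R=\|\x_0-\x^*\|_2,\qquad
\sigma=\sqrt{C_f}+2\sqrt{C_h},\qquad
K=\frac{8C_f+96\tau\sigma^2}{\mu},
\]
and both require the initial step-size to satisfy
\begin{equation}\label{eqn:small}
L\eta_0\le1\qquad\text{and}\qquad192\,\tau L^2\eta_0\le\mu.
\end{equation}

\begin{theorem}\label{thm:dim}
Let Assumptions \ref{asp:first}--\ref{asp:last} hold. Run \eqref{eqn:dap} with $\eta_t=1/(\mu(t+1)+u)$, where $u\ge0$ is large enough for \eqref{eqn:small}. Then for every $T\ge1$,
\[
\E\|\x_T-\x^*\|_2^2\le\frac{(\mu+u)R^2+K}{\mu(T+1)+u}=O\Big(\frac1T\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:const}
Let Assumptions \ref{asp:first}--\ref{asp:last} hold and let $T\ge1$. Run \eqref{eqn:dap} with $\eta_t=1/(v\sqrt T)$ for all $t$, where $v>0$ is large enough for \eqref{eqn:small}. Then $\bar\x_T=\frac1{T+1}\sum_{t=0}^T\x_t$ satisfies
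\[
\E\|\bar\x_T-\x^*\|_2^2\le\Big(\frac{2vR^2}{\mu}+\frac Kv\Big)\frac1{\sqrt T}=O\Big(\frac1{\sqrt T}\Big).
\]
The same bound holds for the last iterate $\x_T$.
\end{theorem}

These results contain Theorems 1 and 2 of~\cite{li}. The step-sizes written there as $O(1/t)$ and $O(1/\sqrt T)$ are specified in the proofs to be the two rules above. They are required to satisfy $L\eta_0\le1$ and $4C\tau\eta_0\le\mu$, where the constant $C$ (called $C_1$ and $C_4$, respectively) is at least $(2+56\tau)L^2$. For $\tau\ge1$ we have $4C\ge232L^2$, so \eqref{eqn:small} follows. For $\tau=0$ the conditions coincide.

\section{Examples}

Three examples on the real line show the limits of Theorem~\ref{thm:dim}. In each of them $x^*=0$. They are not used in the proofs.

\textbf{The rate $1/T$ is attained.} Take $h=0$, $d(t)=t$, $x_0=0$ and the two losses $\frac\mu2(x\pm1)^2$. With the step-size of Theorem~\ref{thm:dim}, the recursion becomes $(\mu(t+1)+u)x_{t+1}=(\mu t+u)x_t\mp\mu$ with independent uniform signs. Therefore $\E x_T^2=\mu^2T/(\mu T+u)^2$.

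\textbf{The step-size rule has to be specified.} Take $h=0$, $d(t)=t$, $x_0=1$ and the single loss $\frac\mu2x^2$. If $\eta_t=c/(t+1)$ with $0<2c\mu<1$, then $x_T^2=\prod_{t=1}^T(1-c\mu/t)^2$ has order $T^{-2c\mu}$. So the condition $\eta_t=O(1/t)$ alone implies neither our rate nor that of~\cite{li}.

\textbf{The regularizer cannot be an arbitrary constraint.} Let $h$ be the indicator function of $\{0\}$, whose subgradients are unbounded, and let $d(t)=\max(0,t-1)$. Then $x_{t+1}=x_t-x_{d(t)}$ for any step-sizes, and the iterates cycle through $x_0,0,-x_0,-x_0,0,x_0$.

\section{Conclusion}

In DAP-SGD the worker and the master add the same vector to two nearby points. By convexity, the master therefore inherits the worker's contraction, up to an error that is quadratic in the step-size. One induction turns this into the convergence theorems of~\cite{li} for both step-size rules, without the logarithmic factor.

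\begin{thebibliography}{99}

\bibitem{li}
Y.~Li, L.~Xu, X.~Zhong, Q.~Ling, Make workers work harder: Decoupled asynchronous proximal stochastic gradient descent, arXiv:1605.06619 (2016).

\bibitem{huo}
Z.~Huo, B.~Gu, H.~Huang, Decoupled asynchronous proximal stochastic gradient descent with variance reduction, arXiv:1609.06804 (2016).

\bibitem{pedregosa}
F.~Pedregosa, R.~Leblond, S.~Lacoste-Julien, Breaking the nonsmooth barrier: A scalable parallel method for composite optimization, arXiv:1707.06468 (2017).

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, M.~I.~Jordan, Perturbed iterate analysis for asynchronous stochastic optimization, arXiv:1507.06970 (2015).

\bibitem{nguyen}
L.~M.~Nguyen, P.~H.~Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, M.~Tak\'a\v{c}, SGD and Hogwild! convergence without the bounded gradients assumption, arXiv:1802.03801 (2018).

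\bibitem{adibi}
A.~Adibi, N.~Dal Fabbro, L.~Schenato, S.~Kulkarni, H.~V.~Poor, G.~J.~Pappas, H.~Hassani, A.~Mitra, Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling, arXiv:2402.11800 (2024).

\bibitem{mitra}
A.~Mitra, A simple finite-time analysis of TD learning with linear function approximation, arXiv:2403.02476 (2024).

\bibitem{fj}
H.~R.~Feyzmahdavian, M.~Johansson, Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees, arXiv:2109.04522 (2021).

\bibitem{rosasco}
L.~Rosasco, S.~Villa, B.~C.~V\~u, Convergence of stochastic proximal gradient algorithm, arXiv:1403.5074 (2014).

\bibitem{parikh}
N.~Parikh, S.~Boyd, Proximal algorithms, Foundations and Trends in Optimization 1~(3) (2014).

\bibitem{nesterov}
Y.~Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.

\end{thebibliography}

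\clearpage

\section*{Appendix: Proofs of Theorems \ref{thm:dim} and \ref{thm:const}}

For random vectors we use the inner product $\langle\w,\w'\rangle=\E[\w^{\mathrm T}\w']$ and its norm $\|\w\|=(\E\|\w\|_2^2)^{1/2}$. Let $\e_t=\x_t-\x^*$ and $\xi_t=\nabla f_{i_t}(\x_{d(t)})-\nabla f(\x_{d(t)})$. Since $i_t$ is uniform and independent of $\x_{d(t)}$, the noise $\xi_t$ is orthogonal to every function of $\x_{d(t)}$, and $\|\xi_t\|^2\le C_f$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:dim}:}
The step-sizes of both theorems satisfy $\eta_{t+1}\le\eta_t\le(1+\mu\eta_t)\eta_{t+1}$. For any such sequence obeying \eqref{eqn:small}, we show by induction that
\begin{equation}\label{eqn:claim}
\|\e_t\|^2\le b_t:=R^2\prod_{s=0}^{t-1}(1+\mu\eta_s)^{-1}+K\eta_t.
\end{equation}
For the diminishing rule, $1+\mu\eta_s=\eta_s/\eta_{s+1}$, so $b_T=(R^2/\eta_0+K)\eta_T$ and \eqref{eqn:claim} is the theorem.

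The case $t=0$ is clear. Assume \eqref{eqn:claim} up to time $t$, and put
\[
d=d(t),\qquad \rho=1-\mu\eta_d\in[0,1],\qquad \eta=\eta_{t+1},\qquad b=b_{t+1}.
\]
From time $s$ to time $s+1$, both $\eta_s$ and $b_s$ shrink by a factor of at most $1+\mu\eta_s$. Also, \eqref{eqn:small} and $\mu\le L$ give $(1+\mu\eta_0)^{2\tau+1}\le2$: if $\tau=0$ then $\mu\eta_0\le1$, and otherwise $(2\tau+1)\mu\eta_0\le1/64$. Hence $\eta_s\le2\eta$ and $\|\e_s\|^2\le2b$ whenever $\max(0,t-2\tau)\le s\le t$.

\emph{Recent updates are short.} Let $d\le s\le t$, so that $t-2\tau\le d(s)\le t$. By \eqref{eqn:opt}, there is a subgradient $\mathbf{g}_s$ of $h$ with
$-\Delta_s/\eta_{d(s)}=[\nabla f(\x_{d(s)})-\nabla f(\x^*)]+[\xi_s+\nabla f(\x^*)+\mathbf{g}_s]$.
The first bracket has norm at most $L\|\e_{d(s)}\|$. By \eqref{eqn:star} and Assumption~\ref{asp:last}, the second has norm at most $\sigma$. Therefore
\begin{equation}\label{eqn:short}
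\|\Delta_s\|\le\delta:=2\eta\big(L\sqrt{2b}+\sigma\big),
\qquad\text{and so}\qquad\|\e_t-\e_d\|\le\tau\delta.
\end{equation}

\emph{The worker's step contracts.} By \eqref{eqn:dap} and \eqref{eqn:star}, $\e_d+\Delta_t$ is a difference of two values of $\Prox_{\eta_d,h}$. Applying \eqref{eqn:nonexp}, and then the orthogonality of $\xi_t$ and \eqref{eqn:grad}, we get
\begin{equation}\label{eqn:worker}
\|\e_d+\Delta_t\|^2
\le\big\|\e_d-\eta_d(\nabla f(\x_d)-\nabla f(\x^*))-\eta_d\xi_t\big\|^2
\le\rho^2\|\e_d\|^2+4\eta^2C_f.
\end{equation}

\emph{The master inherits the contraction.} The quadratic $\phi(\w)=\|\w+\Delta_t\|^2-\rho^2\|\w\|^2$ is convex, since its leading term is $(1-\rho^2)\|\w\|^2$. Its gradient $\nabla\phi(\e_t)=2\Delta_t+2(1-\rho^2)\e_t$ has norm at most $6\delta$, because $(1-\rho^2)\|\e_t\|\le2\mu\eta_d\sqrt{2b}\le4L\eta\sqrt{2b}\le2\delta$. The tangent inequality at $\e_t$, together with \eqref{eqn:short} and \eqref{eqn:worker}, gives
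\begin{equation}\label{eqn:master}
\|\e_{t+1}\|^2-\rho^2\|\e_t\|^2=\phi(\e_t)
\le\phi(\e_d)+\langle\nabla\phi(\e_t),\e_t-\e_d\rangle
\le4\eta^2C_f+6\tau\delta^2.
\end{equation}

\emph{The induction closes.} We have $\rho\le1-\mu\eta$ and $\rho b_t\le(1-\mu\eta_t)(1+\mu\eta_t)b\le b$, so $\rho^2\|\e_t\|^2\le(1-\mu\eta)b$. Substituting this and $\delta^2\le8\eta^2(2L^2b+\sigma^2)$ into \eqref{eqn:master} yields
\[
\|\e_{t+1}\|^2\le(1-\mu\eta)b+96\,\tau L^2\eta^2b+\tfrac12\mu K\eta^2.
\]
Each of the last two terms is at most $\frac12\mu\eta b$, the first by \eqref{eqn:small} and the second because $K\eta\le b$. Thus $\|\e_{t+1}\|^2\le b$, which is \eqref{eqn:claim} at time $t+1$.
\eproof

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:const}:}
With the constant step-size $\eta=1/(v\sqrt T)$, the bound in \eqref{eqn:claim} is $b_t=(1+\mu\eta)^{-t}R^2+K\eta$. Both $\|\bar\x_T-\x^*\|^2$ and $\|\e_T\|^2$ are at most the mean of $b_0,\dots,b_T$, the former by convexity and the latter because $b_t$ is non-increasing. Summing the geometric series and using $\mu\eta\le1$, we obtain
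\[
\frac1{T+1}\sum_{t=0}^Tb_t
\le\frac{2R^2}{\mu\eta(T+1)}+K\eta
\le\Big(\frac{2vR^2}{\mu}+\frac Kv\Big)\frac1{\sqrt T},
\]
as claimed.
\eproof

\end{document}
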